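# Communication trade-offs for distributed particle filters with local interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle filters are hard to distribute, because resampling couples all particles at every step. A common remedy places $M$ particles on each of $P$ machines and lets neighboring machines mix their particles from time to time. It has remained open which communication schedules keep the accuracy of one filter with $PM$ particles over arbitrarily long horizons. We show that this is governed by the *collision number* $\Gamma$ of the schedule. For a homogeneous network used once every $\tau$ steps, $\Gamma$ is essentially $\tau$ times the effective resistance of the network. If $M$ exceeds a constant multiple of $\Gamma$, the mean squared error is $O(1/(PM))$ uniformly in time. For homogeneous schedules, the exact variance of the centralized filter is recovered if and only if $\Gamma/M\to0$. In particular, one pairwise exchange every $\Theta(M)$ steps suffices for any $P$, and this frequency is optimal. We also find how many machines a grid can put to use: $\Theta(1+M/\tau)$ on a ring, $e^{\Theta(1+M/\tau)}$ in dimension two, and arbitrarily many in dimension three once $M/\tau$ exceeds a constant.

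## 1 Introduction

We study the approximation of posterior distributions in a hidden Markov model by interacting particles. This is a basic tool for inference and likelihood estimation in sequential latent variable models (Del Moral, 2004; Naesseth et al., 2019). The reference method is the bootstrap filter (Gordon et al., 1993), which repeatedly weights $N$ particles by the new observation, resamples them, and moves them. When the model forgets its past, its mean squared error is $O(1/N)$ *uniformly in time* (Del Moral and Guionnet, 2001).

When the particles are spread over $P$ machines, resampling requires communication, and there are two extreme options. The machines can resample jointly at every step, which keeps the guarantee but needs all-to-all communication. They can also run independent filters, to be merged according to their likelihood estimates, but one machine then ends up with nearly all the weight. In between, machines may interact only with their neighbors, and only occasionally (Bolić et al., 2005; Whiteley et al., 2016).

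For such fixed schedules, the time-uniform rate $1/N$ is known for strong expanders used at every step (Sen, 2022). It is known to fail for local exchange on a ring with $M$ fixed (Heine and Whiteley, 2017). These results leave open whether expansion is needed, how rarely machines may communicate, and how large the error is when they communicate too little. We answer the three questions.

1) For every deterministic doubly stochastic schedule, we prove the time-uniform rate $1/N$ as soon as $M$ exceeds a multiple of the collision number $\Gamma$. No spectral gap is required.

2) For homogeneous schedules, we show that $\Gamma/M\to0$ is necessary and sufficient for matching the centralized variance, constant included.

3) We show that the least communication frequency that preserves the rate is of order $1/M$, and that one partner per round achieves it.

4) We determine the error for all $P$, $M$ and $\tau$ on the ring, up to constants, and on the two-dimensional torus, up to constants in the exponent.

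Section 2 gives the algorithm, earlier work and assumptions. Section 3 treats general schedules, and Section 4 treats grids. All proofs are in the Appendix.

## 2 Algorithms and setting

For $x\in\mathbb R_+^P$, we write $|x|$ for the sum of its entries and $\|x\|$ for its Euclidean norm. The entrywise product is $\circ$, the basis vectors are $e_p$, and $\bar e=(1/P,\dots,1/P)$. We set $\operatorname{osc}(\varphi)=\sup\varphi-\inf\varphi$.

The model consists of an initial law $\pi_0$, Markov kernels $K_t$, and positive bounded likelihoods $g_t$. The observations are fixed and absorbed in $g_t$. Let $Q_tf=g_{t-1}\cdot K_tf$ and $Q_{s,t}=Q_{s+1}\cdots Q_t$, with $Q_{t,t}$ the identity. The targets are the marginal likelihood and the predictive distribution,
$$Z_t=\pi_0(Q_{0,t}1),\qquad \pi_t(\varphi)=\pi_0(Q_{0,t}\varphi)/Z_t .$$

### 2.1 Local particle filter

There are $P\ge2$ machines with $M\geq 1$ particles each, and $N=PM$. A *schedule* is a deterministic sequence $(A_t)_{t\ge0}$ of $P\times P$ doubly stochastic matrices. Machine $p$ holds a weight $W_t^p$ and a probability measure $\mu_t^p$, with $W_0^p=1/P$ and $\mu_0^p=\pi_0$.

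At time $t$, each machine independently draws $M$ i.i.d. particles from $\mu_t^p$. Call their empirical measure $\eta_t^p$. The next weight and measure are given by
$$W_{t+1}^p\,\mu_{t+1}^p(f)=\sum_qA_t(p,q)\,W_t^q\,\eta_t^q(Q_{t+1}f)\qquad\text{for all bounded }f. \tag{1}$$
Thus machine $p$ resamples $M$ ancestors among the weighted particles of its neighbors and moves them with $K_{t+1}$. A step with $A_t=I$ involves no communication.

With $w_t=W_t/|W_t|$, the outputs and the error are
$$\hat Z_t=|W_t|,\qquad \hat\pi_t=\sum_pw_t^p\eta_t^p,\qquad \mathcal E_t(\varphi)=\mathbb E\big[(\hat\pi_t(\varphi)-\pi_t(\varphi))^2\big].$$
We always take $\operatorname{osc}(\varphi)\le1$. Reading an output requires summing two scalars per machine, and is not fed back to the algorithm.

**Collision number.** For $s\le t$, let $A_{s,t}=A_{t-1}\cdots A_s$, with $A_{t,t}=I$. Define
$$r_{s,t}=\max_p\|A_{s,t}e_p-\bar e\|^2=\max_p\|A_{s,t}e_p\|^2-\frac1P,\qquad \Gamma=\sup_t\sum_{s=0}^{t-1}r_{s,t}.$$
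Here $\|A_{s,t}e_p\|^2$ is the probability that two independent walkers, started at $p$ at time $s$ and moved by the schedule, share a machine at time $t$.

**Link with classical algorithms.** Recursion (1) is the $\alpha$SMC algorithm of Whiteley et al. (2016) with block matrices. Taking $M=1$ gives $\alpha$SMC with arbitrary deterministic doubly stochastic matrices. Table 1 lists special cases.

A schedule has *period* $\tau$ if it communicates exactly when $\tau$ divides $t+1$. In *periodic gossip*, each communication uses the same symmetric matrix $A$, and we set
$$\rho_k=\max_pA^{2k}(p,p)-\frac1P,\qquad R(A)=\sum_{k\ge0}\rho_k .$$
In the *periodic butterfly*, machines are labeled by $\{0,1\}^m$, and the $j$-th communication averages each pair of machines that differ only in bit $j \bmod m$. After $k$ communications, $e_p$ is spread uniformly over $2^{\min(k,m)}$ machines.

The last two rows of the table follow by counting. For given $t$, at most $\tau$ values of $s<t$ have exactly $k$ communications in $[s,t)$, and at most $\tau-1$ have none.

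| Algorithm | $A_t$ | $\Gamma$ |
|---|---|---|
| Bootstrap filter | all entries $1/P$ | $0$ |
| Independent filters | $I$ | $\infty$ |
| Periodic gossip | $A$, every $\tau$ steps | $\tau R(A)-(1-1/P)$ |
| Periodic butterfly | one pairing, every $\tau$ steps | $\le2\tau$ |

*Table 1: Instances of the local particle filter.*

### 2.2 Related Work

**Islands and adaptive interaction.** Vergé et al. (2015) compare independent and interacting groups of particles at a fixed horizon. Whiteley et al. (2016) obtain time-uniform bounds when the effective sample size is kept large, which they enforce by choosing the interaction from the current weights. Míguez and Vázquez (2016) treat periodic exchanges, under an assumed bound on the largest machine weight. Here the balance of the weights is proved, for schedules fixed in advance.

**Fixed schedules.** Three papers are closest to ours.

- Sen (2022) proves the time-uniform Monte Carlo rate when a matrix is applied at every step and its second eigenvalue is below a model-dependent threshold. This excludes large grids and steps without communication.
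- Heine and Whiteley (2017) study local exchange on a ring. They express the asymptotic variance through colliding Markov chains, and show that the time-uniform rate $1/P$ fails for fixed $M$. The role of collisions goes back to their formula.
- Heine et al. (2020) use $\log_2P$ pairwise stages at each step, and obtain a squared error of order $(\log P)/P$ for fixed $M$.

**Directed polymers.** The weights evolve like the partition function of a directed polymer, and we borrow several ideas from that field. These are the second-moment criterion (Bolthausen, 1989), quadratic forms in the normalized weights (Carmona and Hu, 2006; Yoshida, 2010), the link between overlap and free energy (Comets et al., 2003), and fractional moments (Comets and Vargas, 2006; Lacoin, 2010). The orders in Section 4 correspond to the free energy asymptotics on $\mathbb Z$ and $\mathbb Z^2$ (Lacoin, 2010; Berger and Lacoin, 2017). We need bounds on finite graphs that are uniform in $P$, $M$ and $\tau$, and we prove them directly.

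**Noisy averaging.** Sums over the whole spectrum, such as $R(A)$, also describe consensus with additive noise (Xiao et al., 2007) and decentralized SGD (Vogels et al., 2022). Our noise is multiplicative, and the weights are normalized.

### 2.3 Assumptions

Let $h_{s,t}=Q_{s,t}1$ and $\varphi_{s,t}=Q_{s,t}\varphi/h_{s,t}$.

**A1 (Bounded likelihood ratios).** There is $\kappa\ge1$ such that $h_{s,t}(x)\le\kappa\,h_{s,t}(y)$ for all $s\le t$ and all $x,y$.

**A2 (Forgetting).** There are $\beta_k\in[0,1]$ with $\Lambda=\sum_{k\ge0}\beta_k<\infty$ such that $\operatorname{osc}(\varphi_{s,t})\le\beta_{t-s}\operatorname{osc}(\varphi)$ for all $s\le t$ and all bounded $\varphi$.

Both follow from the usual mixing conditions $g_t(x)\le a\,g_t(y)$ and $K_t(x,\cdot)\le b\,K_t(y,\cdot)$. Indeed, one may then take $\kappa=ab$. Moreover, $\varphi_{s,t}$ is obtained by applying $t-s$ Markov kernels proportional to $K_n(x,dy)h_{n,t}(y)$. The rows of each are within a factor $b^2$ of one another, so one may take $\beta_k=(1-b^{-2})^k$.

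The next assumption is used only for a lower bound.

**A3 (Homogeneous schedule).** Some group of permutations acts transitively on the machines and leaves every $A_t$ invariant.

It holds for random walks on Cayley graphs and for the butterfly. For periodic gossip under A3, with eigenvalues $1=\lambda_1\geq\dots\geq\lambda_P$,
$$R(A)=\frac1P\sum_{i\ge2}\frac1{1-\lambda_i^2}.$$
This is half the mean effective resistance between two uniformly chosen machines, in the network with conductances $A^2(p,q)$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants that depend only on $\kappa$, $\Lambda$ and, for grids, the dimension. The same holds for the positive constants $c$ and $C$.

## 3 Main Results

**Sketch of the proof.** Fix a horizon $t$. Multiply each weight by the likelihood that its machine predicts for the remaining observations, $V_s^p=W_s^p\mu_s^p(h_{s,t})$. Then
$$V_{s+1}=A_s(V_s\circ\xi_s),$$
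where the factors $\xi_s^p$ are conditionally independent, with mean one and variance $O(1/M)$.

Let $v_s=V_s/|V_s|$. We follow $\|A_{s,t}v_s-\bar e\|^2$, the imbalance that would remain at time $t$ if no further noise occurred. Communication leaves this quantity unchanged. Sampling increases its mean by at most a multiple of $r_{s,t}\|v_s\|^2/M$, *including the effect of normalization*. Summing over $s$ gives an inequality for $\max_s\mathbb E\|v_s\|^2$ that closes when $\Gamma/M$ is small. The total mass, whose relative variance can grow exponentially in $t$, never has to be controlled.

### 3.1 Upper bounds for arbitrary schedules

The first result also covers poorly connected schedules, by looking only $L$ steps back. For $L\in\{0,1,\dots,\infty\}$, let
$$\Gamma_L=\sup_t\sum_{s=(t-L)_+}^{t-1}r_{s,t},\qquad \bar r_L=\sup_sr_{s,s+L},\qquad \bar r_\infty=0 .$$

**Proposition 1 (Weights and error).** *Assume A1 and $M\ge16\kappa^3\Gamma_L$. For all $t$,*
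$$\mathbb E\|w_t\|^2\le\Big(\frac1P+\bar r_L\Big)\Big(1+\frac{16\kappa^3\Gamma_L}M\Big).$$
*If A2 also holds, then*
$$\mathcal E_t(\varphi)\le\frac{2\kappa^3\Lambda^2}M\Big(\frac1P+\bar r_L\Big).$$

The asymptotic variance of the bootstrap filter is (Del Moral, 2004)
$$\sigma_t^2(\varphi)=\sum_{s=0}^t\frac{\pi_s\big([Q_{s,t}(\varphi-\pi_t(\varphi))]^2\big)}{\pi_s(h_{s,t})^2}.$$

**Theorem 2 (Matching the centralized filter).** *Assume A1, A2 and $M\ge16\kappa^3\Gamma$. For all $t$:*

1. $\mathcal E_t(\varphi)\le2\kappa^3\Lambda^2/N$;
2. $\big|N\mathcal E_t(\varphi)-\sigma_t^2(\varphi)\big|\lesssim\sqrt{\Gamma/M+1/N}$;
3. $\mathbb E\hat Z_t=Z_t$ *and* $\mathbb E[(\hat Z_t/Z_t)^2]\le(1+2\kappa/N)^t$.

**Interpretation.** The leading term of the error does not depend on the schedule, which enters only through the remainder. By part 3, a number of particles proportional to $t$ keeps the relative variance of the likelihood estimate bounded, as for the bootstrap filter (Cérou et al., 2011).

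If $A$ has second largest absolute eigenvalue $\lambda$ and is used at every step, then $\Gamma\le\lambda^2/(1-\lambda^2)$. The case $M=1$ therefore recovers stability on strong expanders, up to the value of the threshold. The theorem also applies when $\lambda\to1$.

### 3.2 Lower bounds

One model serves for all lower bounds. In the *coin model*, the state space is $\{-1,1\}$, the laws $\pi_0$ and $K_t(x,\cdot)$ are uniform, $g_t(x)=1+x/2$, and $\varphi(x)=x/2$. It describes independent fair signs, each observed with error probability $1/4$. It satisfies A1 and A2 with $\kappa=3$ and $\Lambda=1$, and $\sigma_t^2(\varphi)=1/4$. We measure the loss against the centralized filter by
$$\mathcal L=\sup_t\frac{N\mathcal E_t(\varphi)}{\sigma_t^2(\varphi)}\in[1,P].$$

**Theorem 3 (Cost of too little communication).** *Consider the coin model.*

1. *If a schedule has $n$ consecutive steps without communication, then $\mathcal L\ge\min\{P/10,\ e^{n/(40M)}\}$.*
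2. *Under A3, $\mathcal L\ge1+\min\{\Gamma/(32M),\ 2^{-16}\}$.*

Together with Proposition 1, part 2 gives $\mathcal L-1\asymp\Gamma/M$ whenever $M\ge432\,\Gamma$. The next two statements follow directly from Theorems 2 and 3.

**Corollary 4 (Characterization).** *Take a sequence of schedules satisfying A3, with $N\to\infty$. Then $\sup_{t,\varphi}|N\mathcal E_t(\varphi)-\sigma_t^2(\varphi)|\to0$ for every model satisfying A1 and A2 if and only if $\Gamma/M\to0$.*

**Corollary 5 (Optimal frequency).** *Under A1 and A2, the butterfly with any period $\tau\le M/(32\kappa^3)$ satisfies all conclusions of Theorem 2. Conversely, if a schedule communicates in a long-run fraction of steps smaller than $1/n$, then $\mathcal L\ge\min\{P/10,\ e^{n/(40M)}\}$.*

**Interpretation.** A machine needs to meet one partner once every $\Theta(M)$ steps, whatever the number of machines. It then receives $O(1)$ particles per step on average. For $M\ge32\kappa^3$, this removes the factor $\log P$ from the error bound of Heine et al. (2020), and divides the number of pairwise stages by a factor of order $M\log P$. Even all-to-all communication does not allow a period of larger order.

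## 4 Main Results: Grids

Hardware often imposes the network. Let $A$ be the lazy simple random walk on the torus $(\mathbb Z/m\mathbb Z)^d$, where $m\ge3$ and $P=m^d$. We use it with period $\tau$.

**Theorem 6 (Grids).** *Assume A1 and A2.*

1. *For $d=1$,*
$$\sup_t\mathcal E_t(\varphi)\lesssim\frac1N+\frac1M\min\Big\{1,\frac\tau M\Big\},$$
*and the reverse inequality holds for the coin model.*
2. *For $d=2$,*
$$\sup_t\mathcal E_t(\varphi)\lesssim\frac1N+\frac{e^{-cM/\tau}}M,$$
*and the reverse inequality holds for the coin model with $C$ in place of $c$.*
3. *For $d\ge3$, all conclusions of Theorem 2 hold when $M\ge C\tau$.*

| Network | $R(A)$ | Inverse spectral gap | Least $M$ for error $O(1/N)$ |
|---|---|---|---|
| Ring | $P$ | $P^2$ | $\tau P$ |
| Torus, $d=2$ | $\log P$ | $P$ | $\tau\log P$ |
| Torus, $d\ge3$ | $1$ | $P^{2/d}$ | $\tau$ |
| Expander | $1$ | $1$ | $\tau$ |

*Table 2: Orders of magnitude for lazy walks as $P\to\infty$. Necessity in the last column follows from Theorem 6 for the first two rows and from Theorem 3.1 for the others.*

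**Interpretation.** The threshold follows the resistance, which can be polynomially smaller than the inverse spectral gap. A three-dimensional grid is as good as an expander, up to constants. In dimensions one and two, with $M$ and $\tau$ fixed, the time-uniform error on the coin model does not even tend to zero as $P\to\infty$. On a ring, machines beyond the order of $1+M/\tau$ bring at most a constant gain.

## 5 Conclusion

We have determined how much communication the local particle filter needs in order to behave like a centralized one at all times. The number of particles per machine must dominate the collision number of the schedule.

The results have three limits. The lower bounds concern recursion (1), and not every possible distributed filter. Necessity of $\Gamma/M\to0$ is proved for homogeneous schedules only. Finally, A1 and A2 are the standard conditions for time-uniform bounds, but they usually fail on non-compact state spaces.

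---

# Supplementary Material

Appendices A, B, C and D prove Proposition 1, Theorem 2, Theorem 3 and Theorem 6, respectively.

## A Control of the weights and of the error

### A.1 Look-ahead weights

Let $\mathcal F_s$ be generated by the particles up to time $s$, with $\mathcal F_{-1}$ trivial. Then $W_s$ and $\mu_s^p$ are $\mathcal F_{s-1}$-measurable. Fix a horizon $t$, write $h_s=h_{s,t}$, and set, for $s\le t$,
$$V_s^p=W_s^p\mu_s^p(h_s),\qquad v_s=\frac{V_s}{|V_s|},\qquad \xi_s^p=\frac{\eta_s^p(h_s)}{\mu_s^p(h_s)},\qquad S_s=\langle v_s,\xi_s\rangle .$$
Since $h_s=Q_{s+1}h_{s+1}$, equation (1) gives
$$V_{s+1}=A_s(V_s\circ\xi_s)\quad(s<t),\qquad V_0=Z_t\,\bar e,\qquad V_t=W_t. \tag{S1}$$
Given $\mathcal F_{s-1}$, the $\xi_s^p$ are independent with mean one. By A1 they lie in $[1/\kappa,\kappa]$. Their variance is at most $\kappa/M$, because $\mu(h_s^2)\le\kappa\,\mu(h_s)^2$ for every probability measure $\mu$.

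### A.2 Reweighting Lemma

**Lemma S1.** *Let $v$ be a probability vector. Let $\xi^p\in[1/\kappa,\kappa]$ be independent, with mean one and variance at most $\nu$, and put $v'=(v\circ\xi)/\langle v,\xi\rangle$. Let $a_p$ be vectors with $\|a_p\|^2\le r$, and put $b=\sum_pv^pa_p$ and $b'=\sum_pv'^pa_p$. Then*
$$\mathbb E\|b'\|^2-\|b\|^2\le8\kappa^2\nu r\|v\|^2 .$$
*If all variances equal $\nu$ and all $\|a_p\|^2$ equal $r$, then also*
$$\mathbb E\|b'\|^2-\|b\|^2\ge\nu\|v\|^2\big(r/\kappa^2-4\kappa^2\sqrt r\,\|b\|\big).$$

*Proof.* Write $S=\langle v,\xi\rangle=1+\zeta$ and $D=\sum_pv^p(\xi^p-1)a_p$. Both $\zeta$ and $D$ are centered, with $\mathbb E\zeta^2\le\nu\|v\|^2$ and $\mathbb E\|D\|^2\le\nu r\|v\|^2$. Since $b'=(b+D)/S$,
$$\mathbb E\|b'\|^2-\|b\|^2=\|b\|^2\,\mathbb E[S^{-2}-1]+2\,\mathbb E\big[\langle b,D\rangle(S^{-2}-1)\big]+\mathbb E\big[\|D\|^2S^{-2}\big].$$

We have $S^{-2}-1+2\zeta=\zeta^2(2S+1)/S^2\in[0,3\kappa^2\zeta^2]$. So the first term lies between $0$ and $3\kappa^2\nu\|v\|^2\|b\|^2$.

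Next, $|S^{-2}-1|\le2\kappa^2|\zeta|$. By Cauchy–Schwarz, the second term is at most $4\kappa^2\nu\|v\|^2\sqrt r\,\|b\|$ in absolute value.

The third term lies between $\kappa^{-2}\mathbb E\|D\|^2$ and $\kappa^2\mathbb E\|D\|^2$.

The upper bound now follows from $\|b\|^2\le r$. For the lower bound, the additional hypotheses give $\mathbb E\|D\|^2=\nu r\|v\|^2$. ∎

### A.3 Proof of Proposition 1

**Weights.** Let $u_n=\mathbb E\|v_n\|^2$. For $s<n\le t$, apply Lemma S1 conditionally on $\mathcal F_{s-1}$, with $v=v_s$ and $a_p=A_{s,n}e_p-\bar e$. Then $b=A_{s,n}v_s-\bar e$, and by (S1), $b'=A_{s+1,n}v_{s+1}-\bar e$. Summing over $s$ from $m=(n-L)_+$ to $n-1$ gives
$$u_n-\frac1P\le\mathbb E\|A_{m,n}v_m-\bar e\|^2+\frac{8\kappa^3}M\sum_{s=m}^{n-1}r_{s,n}u_s .$$
The first term on the right vanishes if $m=0$. Otherwise it is at most $\bar r_L$, by convexity.

Let $x=8\kappa^3\Gamma_L/M\le1/2$. Taking the maximum over $n\le t$ and using $1/(1-x)\le1+2x$, we obtain
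$$\max_{n\le t}u_n\le\Big(\frac1P+\bar r_L\Big)\Big(1+\frac{16\kappa^3\Gamma_L}M\Big). \tag{S2}$$
Since $v_t=w_t$, the first claim follows.

**Remark S2.** This argument uses only $h_s=Q_{s+1}h_{s+1}$ and the ratio bound on $h_s$. It therefore applies to $h_s=Q_{s,t}\psi$ for any function $1\le\psi\le3$, with $3\kappa$ in place of $\kappa$. In that case $v_t^p$ is proportional to $w_t^p\mu_t^p(\psi)$.

**Error.** We use the telescoping decomposition of Del Moral and Guionnet (2001). For $s\le t$, define
$$\Theta_s=\frac{\sum_pW_s^p\mu_s^p(Q_{s,t}\varphi)}{\sum_pW_s^p\mu_s^p(h_s)},\qquad \Theta_{t+1}=\hat\pi_t(\varphi).$$
Then $\Theta_0=\pi_t(\varphi)$. The columns of $A_s$ sum to one, so by (1), $\Theta_{s+1}$ equals the ratio defining $\Theta_s$ with $\eta_s^p$ in place of $\mu_s^p$.

Let $f_s=h_s\cdot(\varphi_{s,t}-\Theta_s)$. Since $\sum_pW_s^p\mu_s^p(f_s)=0$,
$$\Theta_{s+1}-\Theta_s=\frac{D_s}{S_s},\qquad D_s=\sum_pv_s^p\,\frac{(\eta_s^p-\mu_s^p)(f_s)}{\mu_s^p(h_s)}. \tag{S3}$$
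As $\Theta_s$ is an average of values of $\varphi_{s,t}$, A2 gives $|f_s|\le\beta_{t-s}h_s$. Hence $D_s$ is conditionally centered, and
$$\mathbb E[D_s^2\mid\mathcal F_{s-1}]\le\kappa\beta_{t-s}^2\|v_s\|^2/M .$$
By $S_s\ge1/\kappa$, Minkowski's inequality and (S2), every $s\le t+1$ satisfies
$$\mathbb E(\Theta_s-\Theta_0)^2\le\frac{\kappa^3\Lambda^2}M\max_{n\le t}u_n\le\frac{2\kappa^3\Lambda^2}M\Big(\frac1P+\bar r_L\Big). \tag{S4}$$
The case $s=t+1$ is the second claim. ∎

## B Proof of Theorem 2

Part 1 is Proposition 1 with $L=\infty$.

### B.1 The leading constant

Let $\delta^2=\Gamma/M+1/N$, and note that $\delta\lesssim1$. Put $\bar f_s=h_s\cdot(\varphi_{s,t}-\Theta_0)$. Since $\Theta_0=\pi_s(h_s\varphi_{s,t})/\pi_s(h_s)$, we have $\pi_s(\bar f_s)=0$ and $|\bar f_s|\le\beta_{t-s}h_s$. Thus
$$\sigma_t^2(\varphi)=\sum_{s\le t}\frac{\pi_s(\bar f_s^2)}{\pi_s(h_s)^2}\le\kappa\Lambda^2 .$$
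If $M<16(3\kappa)^3\Gamma$, then $\delta\gtrsim1$ and the claim follows from part 1. We therefore assume $M\ge16(3\kappa)^3\Gamma$.

**Step 1: the machines agree.** Fix $s$, and write $\gamma^p=w_s^p\mu_s^p$ and $\gamma=\sum_p\gamma^p$. Let $f$ be deterministic with $|f|\le1$. Applying (S4) with horizon $s$ to $f/2$ gives
$$\mathbb E(\gamma(f)-\pi_s(f))^2\lesssim1/N. \tag{S5}$$
For $1\le\psi\le3$, Remark S2 with horizon $s$ gives
$$\mathbb E\sum_p\Big(\frac{\gamma^p(\psi)}{\gamma(\psi)}-\frac1P\Big)^2\lesssim\frac{\Gamma}{MP}.$$
Since $\gamma(\psi)\le3$, it follows that $\frac1P\sum_p\mathbb E(P\gamma^p(\psi)-\gamma(\psi))^2\lesssim\Gamma/M$. We use this for $\psi=2+f$ and for $\psi=2$, subtract, and combine with (S5):
$$\frac1P\sum_p\mathbb E\big(P\gamma^p(f)-\pi_s(f)\big)^2\lesssim\delta^2. \tag{S6}$$

**Step 2: the variance of $D_s$.** Write $\beta=\beta_{t-s}$. Rescale $h_s$, $f_s$ and $\bar f_s$ by a common constant so that $1/\kappa\le h_s\le1$. This changes neither $D_s$ nor the terms of $\sigma_t^2$. We have $N\,\mathbb E[D_s^2\mid\mathcal F_{s-1}]=G(f_s)/\gamma(h_s)^2$, where
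$$G(f)=P\sum_p(w_s^p)^2\operatorname{Var}_{\mu_s^p}(f)=P\sum_p\big[\gamma^p(1)\gamma^p(f^2)-\gamma^p(f)^2\big].$$
Let $\chi=P\|w_s\|^2-1\ge0$. Proposition 1 gives $\mathbb E\chi\lesssim\delta^2$. The map $\sqrt G$ is a seminorm, and $G(f)\le(1+\chi)\|f\|_\infty^2$. Since $|f_s|,|\bar f_s|\le\beta$ and $|f_s-\bar f_s|\le|\Theta_s-\Theta_0|$,
$$\Big|\frac{G(f_s)}{\gamma(h_s)^2}-\frac{G(\bar f_s)}{\pi_s(h_s)^2}\Big|\lesssim\beta(1+\chi)\big(|\Theta_s-\Theta_0|+|\gamma(h_s)-\pi_s(h_s)|\big).$$
The last bracket is at most $2$, and its mean is $\lesssim N^{-1/2}$ by (S4) and (S5). So the right side has mean $\lesssim\beta\delta$.

Next, apply (S6) to $1$ and, after scaling, to $\bar f_s$ and $\bar f_s^2$. Cauchy–Schwarz then gives $|\mathbb EG(\bar f_s)-\pi_s(\bar f_s^2)|\lesssim\beta^2\delta$. The $D_s$ are orthogonal, so summing over $s$ yields
$$\Big|N\,\mathbb E\Big(\sum_{s\le t}D_s\Big)^2-\sigma_t^2(\varphi)\Big|\lesssim\delta. \tag{S7}$$

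**Step 3: the residual.** Independent centered variables with $|X_i|\le c_i$ satisfy $\mathbb E(\sum X_i)^4\le3(\sum c_i^2)^2$. Conditionally on $\mathcal F_{s-1}$, the fourth moments of $D_s$ and of $S_s-1$ are therefore $\lesssim\beta_{t-s}^4\|v_s\|^4/M^2$ and $\lesssim\|v_s\|^4/M^2$, respectively.

Also $\|v_s\|^4\le\|v_s\|^2/P+\|v_s-\bar e\|^2$. By Cauchy–Schwarz and (S2),
$$N\,\mathbb E\Big(\frac{D_s}{S_s}-D_s\Big)^2\lesssim\beta_{t-s}^2\,\frac PM\,\mathbb E\|v_s\|^4\lesssim\beta_{t-s}^2\delta^2 .$$
By (S3) and Minkowski's inequality, $\sqrt N(\hat\pi_t(\varphi)-\pi_t(\varphi))$ is within $C\delta$ of $\sqrt N\sum_sD_s$ in $L^2$. Together with (S7), this proves part 2.

### B.2 The likelihood estimate

By (S1), $|V_s|$ is a martingale that starts at $Z_t$ and ends at $\hat Z_t$. This gives unbiasedness. Let $z_n=\mathbb E|V_n|^2$ and $y_n=\mathbb E\|V_n\|^2$. Then $z_n\le z_{n+1}\le z_n+\kappa y_n/M$.

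For fixed $n\leq t$, the process $A_{s,n}V_s-|V_s|\bar e$, $s\le n$, is a martingale started at zero. Its increments are $\sum_pV_s^p(\xi_s^p-1)(A_{s,n}e_p-\bar e)$. Hence
$$y_n-\frac{z_n}P\le\frac\kappa M\sum_{s<n}r_{s,n}y_s .$$
Since $\kappa\Gamma/M\le1/2$ and $z_n$ is nondecreasing, induction gives $y_n\le2z_n/P$. Thus $z_{n+1}\le(1+2\kappa/N)z_n$, which proves part 3. ∎

## C Lower bounds for general schedules

### C.1 Technical Lemmas

In the coin model every $\mu_t^p$ is uniform, so
$$W_{t+1}=A_t(W_t\circ\xi_t),\qquad \xi_t^p=\eta_t^p(g_t).$$
The $\xi_t^p$ are i.i.d. in $[1/2,3/2]$, with mean one and variance $\nu=1/(4M)$. The particles at time $t$ are independent of $w_t$. Consequently
$$\mathcal E_t(\varphi)=\frac{\mathbb E\|w_t\|^2}{4M},\qquad \mathcal L=Pu,\qquad\text{where }u:=\sup_t\mathbb E\|w_t\|^2\ge\frac1P .$$

We use two elementary bounds. First, $\sqrt y=1+\frac{y-1}2-\frac{(y-1)^2}{2(1+\sqrt y)^2}$. So every random variable $Y\in[0,3/2]$ with mean one satisfies
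$$\mathbb E\sqrt Y\le1-\operatorname{Var}(Y)/10. \tag{S8}$$
Second, $\log(1+\zeta)\ge\zeta-\zeta^2$ for $\zeta\ge-1/2$. Since $|W_{t+1}|/|W_t|=\langle w_t,\xi_t\rangle$,
$$\mathbb E\log\big(|W_{t+1}|/|W_t|\big)\ge-\nu u. \tag{S9}$$

**Lemma S3.** *Suppose that $\mathbb E|W_t|^\theta\le Be^{-\alpha t}$ for infinitely many $t$, where $\theta\in(0,1]$, $\alpha>0$ and $B<\infty$. Then $u\ge4M\alpha$.*

*Proof.* By (S9) and Jensen's inequality, $-\theta t\nu u\le\theta\,\mathbb E\log|W_t|\le\log B-\alpha t$. Divide by $t$ and let $t\to\infty$. ∎

### C.2 Proof of Theorem 3

**Part 1.** Suppose that $A_s=I$ for $m\le s<m+n$. Put $U=W_{m+n}/|W_m|$ and $w=U/|U|$. By (S8) and (S9),
$$\mathbb E\sum_p\sqrt{U^p}\le\sqrt P\,e^{-n\nu/10},\qquad \mathbb E\log|U|\ge-n\nu u .$$
Hölder's inequality gives $\|w\|^{-2}\le(\sum_p\sqrt{w^p})^2$. Using Jensen's inequality twice,
$$-\log u\le-\mathbb E\log\|w\|^2\le2\,\mathbb E\log\sum_p\sqrt{U^p}-\mathbb E\log|U|\le\log P-n\nu\Big(\frac15-u\Big).$$
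So either $u\ge1/10$, or $\log(Pu)\ge n/(40M)$.

**Part 2.** Under A3, the vectors $a_p=A_{s,t}e_p-\bar e$ all have squared norm $r_{s,t}$, and they sum to zero. Let $\chi_s=P\|w_s\|^2-1$, so that $\|w_s-\bar e\|_1\le\sqrt{\chi_s}$. The vector $b=\sum_pw_s^pa_p=\sum_p(w_s^p-1/P)a_p$ then satisfies
$$\|b\|\le\sqrt{r_{s,t}}\,\min\{1,\sqrt{\chi_s}\}.$$
Apply the lower bound of Lemma S1 with $\kappa=2$. The conditional mean increment of $\|A_{s,t}w_s-\bar e\|^2$ from $s$ to $s+1$ is at least
$$\frac{\nu r_{s,t}}P(1+\chi_s)\Big(\frac14-16\min\{1,\sqrt{\chi_s}\}\Big)\ge\frac{\nu r_{s,t}}P\Big(\frac14-16\sqrt{\chi_s}-16\chi_s\Big).$$
Let $x=\mathcal L-1=\sup_s\mathbb E\chi_s$. Summing over $s<t$ gives
$$x\ge\nu\Big(\frac14-16\sqrt x-16x\Big)\sum_{s<t}r_{s,t}.$$
If $x\le2^{-16}$, the bracket is at least $1/8$. Taking the supremum over $t$ then gives $x\ge\Gamma/(32M)$. ∎

## D Proof of Theorem 6

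### D.1 Upper bounds

The eigenvalues of $A$ are $\lambda_z=1-\frac1d\sum_i\sin^2(\pi z_i/m)$, for $z\in\mathbb Z^d\cap(-m/2,m/2]^d$. They are nonnegative, and $1-\lambda_z\asymp\|z\|^2/m^2$. This gives the values of $R(A)$ in Table 2. For $k\ge1$, it also gives
$$\rho_k\le m^{-d}\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-ck\|z\|^2/m^2}\lesssim k^{-d/2}.$$
For $d\ge3$ we get $\Gamma\lesssim\tau$, and Theorem 2 applies.

For $d\le2$, take $L=k\tau$ in Proposition 1. Then $\bar r_L=\rho_k$ and $\Gamma_L\le\tau\sum_{j\le k}\rho_j$. The latter is $\lesssim\tau\sqrt k$ for $d=1$, and $\lesssim\tau\log(k+1)$ for $d=2$. If $M/\tau$ exceeds a large constant, the condition $M\ge16\kappa^3\Gamma_L$ thus holds for some $k\asymp(M/\tau)^2$ when $d=1$, and for some $k\ge e^{cM/\tau}$ when $d=2$. Otherwise we take $L=0$, which gives $\mathcal E_t(\varphi)\lesssim1/M$. The upper bounds follow.

For the lower bounds we keep the notation of Appendix C. Since $u\ge1/P$, it suffices to prove $u\gtrsim\min\{1,\tau/M\}$ for $d=1$, and $u\gtrsim e^{-CM/\tau}$ for $d=2$.

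### D.2 Lower bound on the ring

Fix an integer $\ell\ge1$, and read machine indices modulo $P$. For a positive vector $W$, define
$$f_x=\sum_{j\in\mathbb Z}e^{-|j|/\ell}W^{x+j},\qquad m_x=\sum_{j=0}^{\ell-1}W^{x+j},\qquad \Phi(W)=\sum_{x=1}^P\sqrt{f_x}\ \ge\sqrt{|W|}.$$

**Communication.** Convolution with $(\frac14,\frac12,\frac14)$ multiplies each value $e^{-|j|/\ell}$ by at most $\cosh^2(1/(2\ell))\le e^{1/(4\ell^2)}$. Hence $\Phi(AW)\le e^{1/(8\ell^2)}\Phi(W)$.

**Sampling.** Replacing $W$ by $W\circ\xi$ multiplies $f_x$ by a variable $Y_x\in[1/2,3/2]$ with mean one. Its variance satisfies
$$f_x^2\operatorname{Var}(Y_x)\ge\nu\sum_je^{-2|j|/\ell}(W^{x+j})^2\ge\frac{\nu\,m_x^2}{e^2\ell}.$$
Cutting $\mathbb Z$ into intervals of length $\ell$ gives $f_x\le\sum_{i\ge0}e^{-i}(m_{x+i\ell}+m_{x-(i+1)\ell})$. By subadditivity of the square root, and then by Hölder's inequality,
$$\Phi(W)\le6\sum_x\sqrt{m_x}\le6\Big(\sum_xm_x^2f_x^{-3/2}\Big)^{1/4}\Phi(W)^{3/4}.$$
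So $\sum_xm_x^2f_x^{-3/2}\ge6^{-4}\Phi(W)$. With $c_0=(40e^26^4)^{-1}$, inequality (S8) yields
$$\mathbb E\,\Phi(W\circ\xi)\le\Big(1-\frac{c_0}{M\ell}\Big)\Phi(W).$$

**Conclusion.** Choose $\ell=\lceil M/(4c_0\tau)\rceil$, so that $1/(8\ell^2)\le c_0\tau/(2M\ell)$. For every multiple $t$ of $\tau$,
$$\mathbb E\sqrt{|W_t|}\le\mathbb E\,\Phi(W_t)\le\Phi(W_0)\,e^{-c_0t/(2M\ell)}.$$
Lemma S3 gives $u\ge2c_0/\ell\gtrsim\min\{1,\tau/M\}$.

### D.3 Lower bound on the two-dimensional torus

We run the weight recursion from a point mass at a machine $o$. Set $U^{0,0}=e_o$, and
$$U^{i,j+1}=U^{i,j}\circ\xi_{i\tau+j}\quad(0\le j<\tau),\qquad U^{i+1,0}=AU^{i,\tau}.$$
Thus $\mathbb E|U^{i,j}|=1$. For a number $n$ of rounds to be chosen, let $T=U^{n,0}$. In this section, coordinates are written as subscripts.

**Step 1: reduction to a fractional moment.** Successive blocks of $n$ rounds act on the weights by i.i.d. nonnegative matrices. Each column of such a matrix is distributed as a translate of $T$. For $\theta\in(0,1]$, subadditivity of $y\mapsto y^\theta$ therefore gives $\mathbb E|W_{kn\tau}|^\theta\le P\,(\mathbb E\sum_xT_x^\theta)^k$. By Lemma S3, for $\alpha>0$,
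$$\mathbb E\sum_xT_x^\theta\le e^{-\alpha}\quad\Longrightarrow\quad u\ge\frac{4M\alpha}{n\tau}. \tag{S10}$$

If $\tau\ge100M$, take $n=1$ and $\theta=1/2$. By (S8), $\mathbb E\sum_x\sqrt{T_x}\le\sqrt5\,e^{-\tau/(40M)}\le e^{-\tau/(80M)}$, so $u\ge1/20$. From now on we assume $b:=\tau\nu<25$.

**Step 2: entropy inequalities.** Let $\Psi(f)=\sum_xf_x\log f_x$, and let $H_k=-\Psi(A^ke_o)$ be the entropy of the walk after $k$ steps. For $f\ge0$,
$$\Psi(f)-H_1|f|\le\Psi(Af)\le\Psi(f). \tag{S11}$$
The right inequality is Jensen's. The left one follows by using $(Af)_x\ge A(x,p)f_p$ inside the logarithm. In particular $H_k$ is nondecreasing. Also $H_1\le\log5$.

The walk on $\mathbb Z^2$ has second moment at most $k$ after $k$ steps. Comparing its law with the law proportional to $e^{-\|z\|^2/k}$ bounds its entropy by $1+2\log(1+\sqrt{\pi k})$. Projection to the torus cannot increase entropy, so
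$$H_k\le\log(21k)\qquad(k\ge1). \tag{S12}$$

Put $F_k^{i,j}=\mathbb E\,\Psi(A^kU^{i,j})$. For $j<\tau$, write $U=U^{i,j}$, $B=A^k$ and $f=BU$. Sampling multiplies each nonzero $f_x$ by a variable in $[1/2,3/2]$ with conditional mean one. On that interval, $y\log y\ge y-1+(y-1)^2/3$. Therefore
$$F_k^{i,j+1}-F_k^{i,j}\ \ge\ \frac\nu3\,\mathbb E\sum_{x,p}B(x,p)U_p\,\frac{B(x,p)U_p}{f_x}\ \ge\ \frac\nu3\exp\big(F_0^{i,j}-F_k^{i,j}-H_k\big). \tag{S13}$$
The last step is Jensen's inequality under the probability measure $\mathbb P(d\omega)B(x,p)U_p(\omega)$ on triples $(\omega,x,p)$. Under this measure, the mean of $\log(B(x,p)U_p/f_x)$ is exactly the exponent shown.

**Step 3: a round $n$ with $\mathbb E\,\Psi(T)>1$.** Write $F_k^i=F_k^{i,0}$. By (S13), $F_k^{i,j}$ increases with $j$. Hence $F_0^{i,j}\ge F_0^i$ and $F_{k+1}^{i,j}\le F_{k+1}^{i,\tau}=F_k^{i+1}$. Summing (S13) over $j$, with $k+1$ in place of $k$, gives
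$$F_k^{i+1}-F_{k+1}^i\ge\frac b3\exp\big(F_0^i-F_k^{i+1}-H_{k+1}\big). \tag{S14}$$
Choose
$$J=\lceil e^{1050/b}\rceil,\qquad n=\lceil J(1+H_J)\rceil,$$
and suppose for contradiction that $F_0^n\le1$.

Let $\Delta_k=\frac1n\sum_{i<n}(F_0^i-F_k^i)$, so that $\Delta_0=0$. By (S11), $0\le\Delta_{k+1}-\Delta_k\le\log5$. For $k<J$, we have $F_k^n\le F_0^n\le 1$ and $F_k^0=-H_k$, so
$$\frac1n\sum_{i<n}(F_k^{i+1}-F_k^i)=\frac{F_k^n+H_k}n\le\frac1J .$$
Averaging (S14) over $i<n$ and using convexity of the exponential, we get
$$\Delta_{k+1}-\Delta_k+\frac1J\ge\frac b{3e}\,e^{\Delta_k-H_{k+1}}.$$
Multiply by $e^{-\Delta_k}\le1$ and sum over $k<J$. On the left,
$$\sum_ke^{-\Delta_k}(\Delta_{k+1}-\Delta_k)\le5\int_0^\infty e^{-x}\,dx=5 .$$
On the right we use (S12). This gives
$$6\ge\frac b{3e}\sum_{k=1}^Je^{-H_k}\ge\frac{b\log J}{63e}\ge\frac{1050}{63e}>6,$$
a contradiction. So $\mathbb E\,\Psi(T)=F_0^n>1$.

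**Step 4: from entropy to a fractional moment.** Let $X=\log T_x$ under the probability measure $\mathbb P(d\omega)T_x(\omega)$, whose expectation we denote by $\tilde{\mathbb E}$. Step 3 says that $\tilde{\mathbb E}X>1$.

The vector $T$ has at most $9n^2$ nonzero entries, so $\tilde{\mathbb E}e^{-X}\le9n^2$. Also $\tilde{\mathbb E}e^X=\mathbb E\|T\|^2\le(1+\nu)^{n\tau}\le e^{25n}$. Thus $\tilde{\mathbb E}e^{|X|}\le e^{26n}$, and Jensen's inequality gives $\tilde{\mathbb E}e^{|X|/(26n)}\le e$.

For $0<a\le1/(26n)$, the exponential series gives $e^{-aX}\le1-aX+(26na)^2e^{|X|/(26n)}$. With $a=1/(4000n^2)$,
$$\mathbb E\sum_xT_x^{1-a}=\tilde{\mathbb E}e^{-aX}\le1-a+2000n^2a^2\le e^{-a/2}.$$
By (S10) and $\tau<100M$, we obtain $u\ge a/(50n)\gtrsim n^{-3}$. Finally, $n\lesssim J^2$ and $J\le2e^{4200M/\tau}$, so $u\gtrsim e^{-CM/\tau}$. ∎
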